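\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
\large Non-existence of a short algorithm for multiplication\\
of $3\times3$ matrices with group $A_4$
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We prove that no bilinear algorithm of length $\le23$ for multiplying complex $3\times3$ matrices is invariant under conjugation by the irreducible group $A_4\le GL(3,\mathbb C)$. This was known for a group $S_4\times S_3$ containing $A_4$ with index $12$. For that larger group we show that the least length is exactly $27$, which answers a question of Burichenko. Length $\le23$ is also excluded for conjugation by every finite irreducible group whose projective image does not lie in a Hessian group of order $216$.

({\em MSC classification 68Q25, 20C}).
\end{abstract}

{\bf 1. Introduction.} The shortest known bilinear algorithms for multiplying $3\times3$ matrices have length $23$ [6], and over $\mathbb C$ the length is at least $19$ [7]. One way to look for short algorithms is to prescribe a symmetry group. Burichenko [1,\,2] showed that a certain group of order $144$ admits no algorithm of length $\le23$. Here we obtain the same conclusion for a subgroup of order $12$, and we find the exact minimum for the whole group.

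The results can be stated in terms of tensors alone. Let $M=M_3(\mathbb C)$, with rows and columns indexed by $Z_3=\{0,1,2\}$, and let
$$\mathcal T=\sum_{i,j,k}e_{ij}\otimes e_{jk}\otimes e_{ki}\in M^{\otimes3}.$$
A {\em decomposition} of length $l$ is a set of $l$ nonzero decomposable tensors $x\otimes y\otimes z$ with sum $\mathcal T$. The group $GL(3,\mathbb C)$ acts by conjugating the three factors simultaneously, and fixes $\mathcal T$. So does the group $B\cong S_3$ generated by
$$\sigma(x\otimes y\otimes z)=z\otimes x\otimes y,\qquad \rho(x\otimes y\otimes z)=x^t\otimes z^t\otimes y^t .$$
Let $A\cong S_4$ be the group of signed permutation matrices of determinant $1$. The group of [1,\,2] is $G=A\times B$. Let $C\le A$ be the diagonal subgroup, let $\pi$ be the permutation matrix of $i\mapsto i+1$, and put $A_0=C\langle\pi\rangle\cong A_4$.
\smallskip

{\bf Theorem 1.} {\em Every $A_0$-invariant decomposition of $\mathcal T$ has length $\ge24$.}
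\smallskip

{\bf Theorem 2.} {\em The least length of a $G$-invariant decomposition of $\mathcal T$ is $27$.}
\smallskip

Theorem 2 answers, in the negative, the question in [1, \S1] whether some $G$-invariant decomposition is shorter than the standard one.

Let $\zeta$ be a primitive cube root of $1$ and $\eta={\rm diag}(1,\zeta,\zeta^2)$. The {\em Hessian group} is the normalizer of $\langle\eta,\pi\rangle\cong Z_3^2$ in $PGL(3,\mathbb C)$. It has order $216$.
\smallskip

{\bf Theorem 3.} {\em Let $H\le GL(3,\mathbb C)$ be a finite irreducible group whose image in $PGL(3,\mathbb C)$ is not conjugate to a subgroup of the Hessian group. Then every $H$-invariant decomposition of $\mathcal T$ has length $\ge24$.}
\smallskip

Grochow and Moore [3], [4, Theorem 2.1] constructed a decomposition of length $25$ from the vertices of a regular tetrahedron. It is invariant under $A\times\langle\sigma\rangle$. So for every group between $A_0$ and $A\times\langle\sigma\rangle$ the least length is $24$ or $25$. We do not decide which, and we do not treat the subgroups of the Hessian group. Some condition on the group is needed: Ballard, Ikenmeyer, Landsberg and Ryder [5] found a decomposition of length $23$ whose group is conjugate to a subgroup $Z_4\times Z_3$ of $G$. Over $\mathbb F_2$, various symmetric decompositions were excluded by computer in [8], and the preprint [9] determines the rank to be $23$. These results do not cover complex coefficients.

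As in [2,\,3], we first replace the decomposition by equations on orbit representatives. In Section 5 we also use the idea of [2, Lemma 13], that terms with two equal factors cannot produce the skew part of $\mathcal T$. We need neither the orbit table of [1] nor a computer.
\medskip

{\bf 2. Reduction to polynomial systems.} Let $E$ be a space with basis $p,q$. We omit the sign $\otimes$ in tensors over $E$, regard elements of $E\otimes E$ as $2\times2$ matrices, and denote coefficients by superscripts. The notation $a\parallel b$ means that $a$ and $b$ are nonzero and proportional.

Let $D\subset M$ be the diagonal subspace, and $M_a=\langle e_{a+1,a+2},e_{a+2,a+1}\rangle$. To $x\otimes y\otimes z$ we attach the coordinates
$$X_k=\sum_i\zeta^{ik}x_{ii},\qquad u_a=x_{a+1,a+2}\,p+x_{a+2,a+1}\,q\qquad(k,a\in Z_3),$$
and likewise $Y_k,v_a$ for $y$ and $Z_k,w_a$ for $z$. Put
$$L_k(f)=\sum_a\zeta^{-ak}f_a,\qquad J_k=\zeta^kpq+\zeta^{-k}qp,\qquad W_\pm=\sum_au_av_{a\pm1}w_{a\mp1}.$$

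{\bf Lemma 4.} {\em In each orbit $\mathcal O$ of an $A_0$-invariant decomposition choose a representative, and multiply it by $|\mathcal O|/3$. Then, with sums taken over the orbits,
$$\begin{array}{llll}
(0)&\sum X_kY_lZ_m=1\quad(k+l+m=0),\quad&(1)_k&\sum X_kL_k(vw)=J_k,\\
(+)&\sum W_+=ppp,&(2)_k&\sum Y_kL_k(wu)=J_k,\\
(-)&\sum W_-=qqq,&(3)_k&\sum Z_kL_k(uv)=J_k.
\end{array}$$}

{\bf Proof.} Each summand is a linear function of the tensor. The element $\pi$ replaces $X_k$ by $\zeta^kX_k$ and $u_a$ by $u_{a-1}$, and similarly for $y,z$. An element of $C$ multiplies $u_a,v_a,w_a$ by a sign $\varepsilon_a$, with $\varepsilon_0\varepsilon_1\varepsilon_2=1$. So these functions are $A_0$-invariant. Their values on $\mathcal T$ are three times the right-hand sides. \hfill$\square$
\smallskip

We call the three equations $(i)_k$ {\em position $i$}. Each factor of a term is an eigenvector of the stabilizer of that term, and the three eigenvalues have product $1$. This gives the following list of orbits.

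\begin{itemize}
\item {\em Length $12$.} We call these orbits {\em long}.

\item {\em Length $4$,} with stabilizer $\langle\pi\rangle$. The factors have eigenvalues $\zeta^k,\zeta^l,\zeta^m$. Call $(k,l,m)$ the {\em index} and $j=m-l$ the {\em class}. Put $u'=u_0$, $v'=v_0$, $w'=w_0$ and $t'=3u'v'w'$. The orbit contributes multiples of $v'w'$, $w'u'$, $u'v'$ to $(1)_k$, $(2)_l$, $(3)_m$ respectively, and $\zeta^{\pm j}t'$ to $(\pm)$. Its only other contribution is to equation $(k,l,m)$ of (0).

\item {\em Length $6$, type $P$:} $x,y,z\in D+M_0$. With $u',v',w'$ as above, it contributes $X_kv'w'$, $Y_kw'u'$, $Z_ku'v'$ to the three positions, and nothing to $(\pm)$.

\item {\em Length $6$, type $Q_1$:} $x\in D+M_0$ and $y,z\in M_1+M_2$. It contributes $X_k(\zeta^{-k}v_1w_1+\zeta^kv_2w_2)$ to $(1)_k$, $u_0v_1w_2$ to $(+)$, $u_0v_2w_1$ to $(-)$, and nothing else. Types $Q_2,Q_3$ are its cyclic shifts.

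\item {\em Length $3$.} Each factor lies in $D$ or in some $M_a$. Type $S_0$ contributes only to (0). Type $S_i$ $(i=1,2,3)$ contributes only to position $i$, by multiples of one matrix of rank $1$. Type $S_\pm$ contributes only one decomposable tensor, to $(\pm)$.

\item {\em Length $1$.} The factors are diagonal eigenvectors of $\pi$. The orbit has an index as above, and contributes only to that equation of (0).
\end{itemize}

The letters $P,Q_i,S_i,S_\pm$ will also denote the numbers of orbits of these types. Let $n$ and $n_1$ be the numbers of orbits of lengths $4$ and $1$, and put
$$Q=Q_1+Q_2+Q_3,\qquad e=2Q+S_1+S_2+S_3+S_++S_-,\qquad r_i=P+2Q_i+S_i .$$
The orbits that are not long contain $4n+6P+3e+3S_0+n_1$ terms. Those of lengths $3$ and $6$ contribute to $(i)_k$ a combination of $r_i$ matrices of rank $\le1$, and these matrices do not depend on $k$.

The following maps carry $A_0$-invariant decompositions to $A_0$-invariant ones. The group $B$ permutes the positions. Conjugation $\tau$ by the permutation $i\mapsto-i$ interchanges $p$ with $q$ and $(+)$ with $(-)$, and changes the signs of $a$ and $k$. The {\em twists}
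$$x\otimes y\otimes z\mapsto\eta^rx\eta^{-s}\otimes\eta^sy\eta^{-t}\otimes\eta^tz\eta^{-r}$$
add an arbitrary triple with sum $0$ to all the indices.

We shall use three elementary facts.

(F1) Each $J_k$ has rank $2$, and any two of them span $\langle pq,qp\rangle$. The matrices of rank $1$ in this plane are the multiples of $pq$ and of $qp$.

(F2) If three nonzero decomposable tensors have sum zero, their factors are proportional in all places but at most one.

(F3) For $\alpha\beta\ne0$ the tensor $\alpha\,ppp+\beta\,qqq$ has only one expression as a sum of two decomposable tensors. It is not of the form $u\otimes N$.
\medskip

{\bf 3. Decompositions without long orbits.}
\smallskip

{\bf Lemma 5.} {\em Suppose that there is no long orbit and $Q=S_+=S_-=0$. Then $n\ge4$. If $n=4$, every orbit of length $4$ has $t'\parallel ppp$ or $t'\parallel qqq$.}

{\bf Proof.} Let $R_j$ be the sum of the tensors $t'$ of class $j$. By $(\pm)$ we have $R_j=R+\frac13(\zeta^{-j}ppp+\zeta^jqqq)$ for some $R$. So (F3) applies to each difference $R_j-R_{j'}$. Hence any two classes together contain at least two orbits. If they contain exactly two, one tensor is proportional to $ppp$ and the other to $qqq$. This excludes $n\le2$ and the distribution $(1,1,1)$, and it settles the distribution $(2,2,0)$. In the distribution $(2,1,1)$ the two single tensors are proportional to $ppp$ and $qqq$. The remaining $R_j$ is then $\alpha\,ppp+\beta\,qqq$ with $\alpha\beta\ne0$, and (F3) applies again. \hfill$\square$
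\smallskip

{\bf Lemma 6.} {\em Let $U\subset E\otimes E$ be a subspace with $U\cap\langle pq,qp\rangle=0$. Suppose that
$$X_k(\zeta^{-k}N_1+\zeta^kN_2)\equiv J_k\pmod U$$
for all $k$. Then $N_1\equiv c\,qp$ and $N_2\equiv c\,pq$ for some $c\ne0$. If $U=0$ and $N_1,N_2$ have rank $\le1$, two values of $k$ suffice.}

{\bf Proof.} By (F1), $N_i\equiv a_i\,pq+b_i\,qp$, and $N_1,N_2$ are independent modulo $U$. Comparing the ratios of the two coefficients gives $\zeta^ka_1+a_2=b_1+\zeta^{-k}b_2$. If this holds for all $k$, then $a_1=b_2=0$ and $a_2=b_1$. In the second situation (F1) leaves only one other possibility, $a_2=b_1=0$. It would give $\zeta^{2k}=b_2/a_1$ for two values of $k$. \hfill$\square$
\smallskip

{\bf Proposition 7.} {\em An $A_0$-invariant decomposition without long orbits satisfies $4n+6P+3e\ge24$.}

{\bf Proof.} Assume $4n+6P+3e\le23$. Each $J_k$ has rank $2$. So $r_i=0$ would force $n\ge6$, and $r_i=1$ forces the $i$-th entries of the indices to take all three values. Thus all $r_i\ge1$, whence $6P+3e\ge6$ and $n\le4$.

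{\em Case $n=4$.} Here $P=1$ and $e=0$. By Lemma 5 the orbits of length $4$ contribute only multiples of $pp$ and $qq$ to position 1. So $J_0$ and $J_1$ are proportional modulo $\langle pp,qq\rangle$, which is false.

From now on $Q+S_++S_-\ge1$, by Lemma 5.

{\em Case $n=3$.} The inequalities leave only $P=1$ and $e=S_++S_-=1$. All $r_i$ equal $1$, so any two indices differ in every entry, that is, by $\pm(1,1,1)$. All three orbits therefore have the same class. A combination of $(+)$ and $(-)$ eliminates them and contradicts (F3).

{\em Case $n=2$.} Now all $r_i\ge2$ and $2P+e\le5$. Up to $\tau$ this leaves $P=2$ and $e=S_+=1$. The classes $j',j''$ are distinct, as in the previous case. By $(-)$ and (F2), the tensors $t',t''$ have the factor $q$ in two common places. By $(+)$ and (F2) it follows that $\zeta^{j'}t'+\zeta^{j''}t''=0$. Hence $t'\parallel t''\parallel qqq$.

So in each position the two matrices of type $P$ span $\langle pq,qp\rangle$ modulo $qq$. Each of these matrices has exactly one factor proportional to $q$. This cannot hold for all three of $v'w'$, $w'u'$, $u'v'$.

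{\em Case $n\le1$.} In each position the $r_i$ matrices span a space containing $pq$ and $qp$. So $r_i\ge2$, and if $r_i=2$ they are proportional to $pq$ and $qp$. If an orbit of type $P$ gives such a matrix in two positions, it gives a multiple of $pp$ or $qq$ in the third.

Put $e'=\sum(r_i-P)=e-S_+-S_-$. Then $2P+e'\ge6$. Indeed, this is clear for $P=0$ and for $P\ge3$. For $P=1$ some $r_i$ is at least $3$. For $P=2$, if two of the $r_i$ equal $2$, the third is at least $4$. Consequently
$$(2P+e'-6)+n+S_++S_-\le1.\eqno(4)$$
In particular $Q\ge1$, since otherwise $(+)$ and $(-)$ cannot both hold.

Let $P=0$. By Lemma 6, an orbit of type $Q_i$ with $r_i=2$ contributes to $(+)$ a tensor with two factors $q$, and to $(-)$ a tensor with two factors $p$. By (4), at most one other orbit contributes to $(\pm)$. The coefficients of $ppp,qpp,pqp,ppq$ in $(+)$ show that its contribution there is proportional to $ppp$. Its contribution to $(-)$ is then zero or has a factor $p$. So the coefficient of $qqq$ in $(-)$ is not obtained.

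Let $P\ge1$ and $Q=Q_1=1$. If $S_+=S_-=0$, a combination of $(+)$ and $(-)$ contradicts (F3). So we may take $S_+=1$. By (4), $n=S_1=0$ and $r_2=r_3=2$. Lemma 6 with $U=\langle pp,qq\rangle$ gives $v_2^p\ne0$. But $(-)$ reads $u_0v_2w_1=qqq$.

By (4), the remaining possibility is $P=Q_1=Q_2=S_3=1$ and $n=S_\pm=0$, up to renumbering. As $r_3=2$, we may assume that the line $U$ spanned by $v'w'$ meets $\langle pq,qp\rangle$ in zero. By Lemma 6 the orbit of type $Q_1$ has $v_1w_1\equiv c\,qp$ and $v_2w_2\equiv c\,pq$ modulo $U$. The orbit of type $Q_2$ contributes to $(+)$ and $(-)$ tensors with a common middle factor $v^*$. Hence $u_0\ne0$, and by $\tau$ we may assume that $u_0$ is not proportional to $p$. Then (F2) and $(+)$ give $v_1\parallel v^*\parallel p$. Next (F2) and $(-)$ give $w_1\parallel q$. So $v_1w_1\parallel pq$, a contradiction. \hfill$\square$
\medskip

{\bf 4. The proof of Theorem 1.} Suppose that an $A_0$-invariant decomposition has length $\le23$. By Proposition 7 it has exactly one long orbit, and
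$$4n+6P+3e+3S_0+n_1\le11 .$$
In this section the letters $X,Y,Z,u,v,w,W_\pm$ without primes refer to the long orbit. We regard $u^p,u^q,\ldots$ as functions on $Z_3$, multiplied pointwise. We write $f^+_a=f_{a+1}$, and $\delta_b$ for the indicator function of $b$. An equation $(i)_k$ is {\em clean} if only the long orbit contributes to it.

Using twists and $\sigma$, we normalize the indices. If $n=1$, the index is $(0,0,0)$. If $n=0$ and $n_1>0$, some orbit of length $1$ has index $(0,0,0)$. If $n=2$, the two indices are
$$\text{(a) both }(0,0,0);\qquad\text{(b) }(1,1,1),(2,2,2);\qquad\text{or (c) }(0,1,2),(0,2,1).$$

{\bf Lemma 8.} {\em If $P=0$ and $n+e=3$, we may assume that $X_k=Y_k=Z_k\ne0$ for all $k$. In case {\rm(c)} we may assume that all these numbers are $1$, and each orbit of length $4$ contributes nothing to at least one position.}

{\bf Proof.} Here $S_0=0$ and $n+n_1\le2$. So $X_kY_lZ_m=1$ for all triples with sum $0$, with at most two exceptions. The product of the three numbers $X_kY_lZ_m$ with a given class $m-l$ does not depend on the class. It equals $1$, because some class has no exception. So no class contains exactly one exception.

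By our normalization the equality holds for all permutations of $(0,1,2)$. Hence $X,Y,Z$ are proportional and have no zeros, and we can rescale $x,y,z$ to make them equal.

In case (c) there are no exceptions at all. Then $X_k=c\zeta^{bk}$ with $c^3=1$, and a change of representative gives $X_k=1$. The orbits of length $4$ contribute zero to (0), so each of them has a factor with zero diagonal. \hfill$\square$
\smallskip

{\bf Lemma 9.} {\em Suppose that $Q=S_\pm=0$ and all orbits of length $4$ have class $0$. Then, up to $\tau$,
$$u=\epsilon_1p+\lambda\epsilon_2q,\qquad v=\epsilon_2p+\mu\epsilon_3q,\qquad w=\epsilon_3p+\nu\epsilon_1q,$$
where $\epsilon_1,\epsilon_2,\epsilon_3$ is a basis of $\mathbb C^3$ and $\lambda\mu\nu=-1$. Moreover $n\ge1$, and for each $k$ at most one of the equations $(i)_k$ is clean.}

{\bf Proof.} Subtract $(-)$ from $(+)$. We find that $\det(u^\alpha,v^\beta,w^\gamma)$ equals $1$ for $ppp$, $-1$ for $qqq$, and $0$ otherwise. So the matrix expressing $u^q,v^q,w^q$ in the basis $u^p,v^p,w^p$ has determinant $-1$, zero diagonal, and zero principal $2\times2$ minors. It is therefore a monomial matrix of a $3$-cycle, and $\tau$ interchanges the two cycles.

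The formulas for $u,v,w$ give $W_+^{qqq}=-W_+^{ppp}$, which contradicts $(+)$ if $n=0$. Put $g_{ij}=L_k(\epsilon_i\epsilon_j)$. Then
$$L_k(vw)=g_{23}\,pp+\nu g_{12}\,pq+\mu g_{33}\,qp+\mu\nu g_{31}\,qq,\eqno(5)$$
and the other two positions are obtained by cyclic shifts. If $(1)_k$ is clean then $g_{23}=0$, while if $(2)_k$ is clean then $g_{23}\ne0$. \hfill$\square$
\smallskip

This proof does not use the bound on the length.
\smallskip

{\bf Lemma 10.} {\em Suppose that $(1)_1$ and $(1)_2$ are clean. Then $v^pw^p$ and $v^qw^q$ are constant. The functions $f=v^pw^q$ and $g=v^qw^p$ satisfy $L_k(g)=\zeta^kL_k(f)\ne0$ for $k=1,2$. If one of the two constants is zero, then for some $b$ and some $c\ne0$
$$f=c\delta_b,\qquad g=c\delta_{b-1},\qquad X_k=\zeta^{(b+1)k}/c\quad(k=1,2).$$}

{\bf Proof.} The first two assertions restate the equations. They show that $f$ is not constant and $g=f^++d$ with $d$ constant. If one of the constants vanishes, then $f(f^++d)=0$. So $f$ has a zero, and $f_a\ne0=f_{a+1}$ for some $a$. Thus $d=0$ and $ff^+=0$, so $f$ is supported at one point. \hfill$\square$
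\smallskip

We also record a consequence of Fourier inversion. If $n=0$ and $r_1\le1$, then all $X_k\ne0$ by (F1), and position 1 takes the form
$$v_aw_a+\xi_aN=f_a\,pq+f_{a+1}\,qp,\qquad L_k(f)=\zeta^k/X_k\ne0,\eqno(6)$$
where $N$ has rank $\le1$. In positions 2 and 3 we write $f',\xi'$ and $f'',\xi''$ for the corresponding functions.
\smallskip

{\bf Proposition 11.} {\em There is no orbit of type $P$.}

{\bf Proof.} Otherwise $P=1$, and either $n=1$, $e=0$ or $n=0$, $e\le1$. Let $u',v',w'$ be the vectors of the orbit of type $P$.

{\em Case $n=1$.} Lemma 9 applies. Write
$$u'=a_1p+\lambda a_2q,\qquad v'=b_2p+\mu b_3q,\qquad w'=c_3p+\nu c_1q.$$
Fix $k\in\{1,2\}$. Then $X_k\ne0$, and by (5) there is a number $\xi$ with
$$g_{23}=\xi b_2c_3,\quad g_{31}=\xi b_3c_1,\quad g_{12}-\xi b_2c_1=\frac{\zeta^k}{\nu X_k},\quad g_{33}-\xi b_3c_3=\frac{\zeta^{-k}}{\mu X_k}.$$
The other two positions give, in particular,
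$$\begin{array}{lll}
g_{31}=\xi'c_3a_1,&g_{12}=\xi'c_1a_2,&g_{23}\ne\xi'c_3a_2,\\
g_{12}=\xi''a_1b_2,&g_{23}=\xi''a_2b_3,&g_{31}\ne\xi''a_1b_3.
\end{array}$$
Suppose $g_{12}=0$. Then $b_2c_1\ne0$, so $\xi'a_2=\xi''a_1=0$, so $g_{23}g_{31}\ne0$. This gives $a_2\ne0$ and $\xi'\ne0$, a contradiction. By cyclic symmetry $g_{12},g_{23},g_{31}$ are all nonzero.

Put $\alpha=a_2/a_1$, $\beta=b_3/b_2$, $\gamma=c_1/c_3$. Then
$$g_{31}=\beta\gamma g_{23},\qquad g_{12}=\gamma\alpha g_{31},\qquad g_{23}=\alpha\beta g_{12}.$$
So the ratios of these three numbers do not depend on $k$, and $(\alpha\beta\gamma)^2=1$. Since $g_{12}\ne\xi b_2c_1=\alpha\beta\gamma g_{12}$, we have $\alpha\beta\gamma=-1$. It follows that
$$g_{33}=-g_{23}g_{31}/g_{12}+2\zeta^k(\nu/\mu)g_{12},$$
and cyclically for $g_{11}$ and $g_{22}$. Thus the matrix $K_k=(g_{ij}/g_{12})$ equals $\Lambda+\zeta^k\Theta$, where $\Lambda$ and the diagonal matrix $\Theta$ do not depend on $k$. Their determinants are $\det\Lambda=4h$ and $\det\Theta=8h$, with $h=g_{23}g_{31}/g_{12}^2\ne0$.

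On the other hand, the bilinear form $sL_1+tL_2$ has determinant $\prod_a(s\zeta^{-a}+t\zeta^a)=s^3+t^3$ in the basis $\delta_0,\delta_1,\delta_2$. So $\det(sK_1+tK_2)$ is a combination of $s^3$ and $t^3$. Hence the matrices
$$K_1-K_2=(\zeta-\zeta^2)\Theta,\qquad \zeta^2K_1-\zeta K_2=-(\zeta-\zeta^2)\Lambda$$
have equal determinants. This says $8h=-4h$, a contradiction.

{\em Case $n=0$.} By Lemma 9, $S_++S_-=1$. So (6) holds in all three positions, with the matrices $v'w'$, $w'u'$, $u'v'$. We may take $u',v',w'$ nonzero, allowing $\xi,\xi',\xi''$ to vanish.

First let two of these vectors be both proportional to $q$, or both to $p$. By symmetry $v'\parallel w'\parallel q$. The coefficients of $pp$ show that $u^p,v^p,w^p$ have disjoint supports. Also $v^pw^q=f$ and $v^qw^p=f^+$, so $ff^+=0$, and we may assume $f\parallel\delta_0$. Then $v_0^p,w_0^q,w_2^p\ne0$, and so $u_0^p=u_2^p=v_2^p=w_0^p=0$.

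It follows that $W_+^{ppp}=0$. So the orbit of length $3$ has type $S_+$, and $W_-=qqq$. The part of $W_-$ ending in $pp$ is $v_0^pw_2^p\,u_1pp$, whence $u_1=0$. Position 3 gives $u^qv^p=(f'')^+$. Hence $f''\parallel\delta_1$ and $u_0^q\ne0$. At $a=1$ position 3 now gives $u'\parallel p$. But then the coefficient of $qq$ in position 2 at $a=0$ gives $w_0^qu_0^q=0$, a contradiction.

Now suppose that no two of the vectors are of this kind. Apply a functional vanishing on $w'$ to position 1, and one vanishing on $u'$ to position 3. We see that
$$f_aw'^p\,p-f_{a+1}w'^q\,q\quad\text{and}\quad f''_{a+1}u'^p\,p-f''_au'^q\,q\quad\text{are multiples of }v_a.\eqno(7)$$
Therefore $ff''\,w'^pu'^q=(ff'')^+w'^qu'^p$, and the two constants here are not both zero. So $ff''$ is zero or has no zeros. The same holds for $ff'$ and $f'f''$. As $f,f',f''\ne0$, either all three products have no zeros or all three vanish.

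Suppose they have no zeros. Then the slopes $\hat u=u'^q/u'^p$, $\hat v$, $\hat w$ are finite and nonzero. With $\theta=f^+/f$, and similarly $\theta',\theta''$, we get
$$\theta\theta''=\hat u/\hat w,\qquad\theta'\theta=\hat v/\hat u,\qquad\theta''\theta'=\hat w/\hat v.$$
So $\theta_a=\pm\hat v/\hat w$. Taking the determinant of $v_aw_a$ in (6) gives
$$f_af_{a+1}=\xi_a(f_av'^qw'^p+f_{a+1}v'^pw'^q),$$
which excludes the minus sign. Thus $\theta$ is constant and $f$ is a multiple of a character. This contradicts $L_k(f)\ne0$ for all $k$.

Suppose the three products vanish. Then $f,f',f''$ are supported at three distinct points. By $\tau$ these may be taken to be $b,b+1,b+2$. If $w'^p\ne0$, then (7) and its cyclic shift give $v_b\parallel u_b\parallel p$. Position 3 at $a=b$ has right-hand side zero, so $u'\parallel v'\parallel p$, which is excluded. Hence $w'\parallel q$. By cyclic symmetry $u'\parallel q$ as well, and this is excluded too. \hfill$\square$
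\smallskip

From now on $P=0$, and so $n+e\le3$.
\smallskip

{\bf Proposition 12.} {\em If $n\le1$, or in case {\rm(a)}, at most one of the $r_i$ is zero.}

{\bf Proof.} Let $r_2=r_3=0$, and apply Lemma 10 to positions 2 and 3. Suppose first that $u^p$ and $u^q$ have no zeros. Then the four constants are nonzero. With $h=u^p/u^q$ we obtain
$$L_k(1/h)=c\zeta^kL_k(h)\ne0,\qquad L_k(h)=c'\zeta^kL_k(1/h)\qquad(k=1,2).$$
So $cc'\zeta^{2k}=1$ for both values of $k$, which is impossible.

Thus $u^p$ or $u^q$ has a zero, and Lemma 10 gives
$$u^pv^q\parallel\delta_b,\qquad u^qv^p\parallel\delta_{b-1},\qquad w^pu^q\parallel\delta_{b'},\qquad w^qu^p\parallel\delta_{b'-1}.$$
Here $b'\ne b$, since otherwise both constants $u^pw^p$ and $u^qv^q$ would be nonzero. Hence $Y_1/Z_1\ne Y_2/Z_2$, and $n+e\le2$ by Lemma 8. The case $n=2$, $e=0$ contradicts Lemma 9. So $n\le1$.

By $\pi$ and $\tau$ we may take $b=0$, $b'=1$. Then $u_1^q,u_2^q\ne0$, so $v_1^p=w_2^p=0$ and $u^pv^p=u^pw^p=0$. It follows that
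$$u^p\parallel\delta_0,\qquad v^p\parallel\delta_2,\qquad w^p\parallel\delta_1.$$
Therefore $W_+^{ppp}=W_+^{ppq}=0$ and $W_+^{qpq}=u_1^qv_2^pw_0^q\ne0$. So $ppp-W_+$ is not decomposable, even modulo $qqq$. Thus two further orbits contribute to $(+)$, and neither contributes a multiple of $qqq$. Since $n+e\le2$, this forces $r_1=0$.

Lemma 10 in position 1 now gives $w_2^q,v_1^q\ne0$. Hence $L_0(uv)=c(pq+qp)+c'qq$ with $c'\ne0$, and likewise for $L_0(wu)$. The matrix $J_0-Z_0L_0(uv)$ therefore has rank $2$ or is a nonzero multiple of $qq$, and the same holds in position 2. So $n=1$, and the orbit of length $4$ has $t'\parallel qqq$. This is a contradiction. \hfill$\square$
\smallskip

{\bf Proposition 13.} {\em We have $n=2$, and the indices are as in case {\rm(c)}.}

{\bf Proof.} Let $n=0$. By Lemma 9, $Q+S_++S_-\ge1$. Together with Proposition 12 this gives $e=3$ and, after renumbering, $r_3=0$ and $r_2=1$. By Lemma 8, $f'=f''$ in (6). Position 3 shows that this function is $c\delta_0$, after a shift, and that $u_0\parallel p$, $u_2\parallel q$. In position 2, both $c\,pq-w_0u_0$ and $c\,qp-w_2u_2$ are multiples of one matrix of rank $1$. But the first then has left factor $p$ and the second has left factor $q$, a contradiction.

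Let $n=1$. By Proposition 12 we may assume $e=2$ and $S_2=S_3=1$. Lemmas 9 and 10 show that $\epsilon_2\epsilon_3$ and $\epsilon_1\epsilon_3$ are constant. Since $\epsilon_1,\epsilon_2$ are independent, both constants are zero. So $\epsilon_1\epsilon_2\parallel\delta_b$ and $\epsilon_3\parallel\delta_{b-1}$, and one of $\epsilon_1,\epsilon_2$ is proportional to $\delta_b$.

If it is $\epsilon_1$, then $w_au_a=0$ for $a\ne b$, and $w_bu_b$ has a nonzero coefficient of $qq$. If it is $\epsilon_2$, then $u_av_a=0$ for $a\ne b$, and $u_bv_b$ has a nonzero coefficient of $pp$. In either case this matrix and one more must span $\langle J_1,J_2\rangle=\langle pq,qp\rangle$, which is impossible.

So $n=2$ and $e\le1$. Proposition 12 excludes case (a). Consider case (b). By Lemma 9 with $k=0$, we have $S_++S_-=1$. So all $r_i=0$, and $X=Y=Z$ by Lemma 8.

Regard $u,v,w$ as linear maps $E^*\to\mathbb C^3$. By the equations $(i)_0$, the form $X_0L_0$ pairs any two of them by the nondegenerate symmetric matrix $J_0$. Hence $v-w$ takes values in the line orthogonal to the plane $u(E^*)$, and cyclically. The maps $v-w$, $w-u$, $u-v$ have rank $\le1$ and sum zero. So either they have a common kernel vector $\chi\ne0$, or they are all nonzero and have the same image $\langle h\rangle$. In the latter case $u(E^*)=v(E^*)=h^\perp$ contains $h$, contrary to nondegeneracy.

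Thus $u(\chi)=v(\chi)=w(\chi)$. Apply $\chi$ to the second factor of $(1)_1$ and to the first factor of $(3)_1$, and subtract. The long orbit cancels. For the orbit of index $(1,1,1)$ we get
$$(\alpha\,\chi(w')-\gamma\,\chi(u'))\,v'=(\zeta-\zeta^2)(\chi(q)p-\chi(p)q)\ne0,$$
with some scalars $\alpha,\gamma$. So $\chi(v')=0$, and cyclically $\chi(u')=\chi(w')=0$. Then the left-hand side is zero, a contradiction. \hfill$\square$
\smallskip

{\bf Proposition 14.} {\em In case {\rm(c)} we have $e=0$.}

{\bf Proof.} Let $e=1$, so that $X=Y=Z=1$ by Lemma 8. If $r_1=0$, position 1 reads
$$v_0w_0+N_0=0,\qquad v_1w_1+N_1=qp,\qquad v_2w_2+N_2=pq.$$
Here $N_a=\zeta^{ak'}N'+\zeta^{ak''}N''$, where $N'$ and $N''$ are multiples of $v'w'$ and $v''w''$, coming from the two orbits of length $4$. The other positions with $r_i=0$ are similar.

Call such a position {\em simple} if $N_1,N_2$ both lie in $\langle pp\rangle$ or both lie in $\langle qq\rangle$. If $N_1,N_2$ are nonzero multiples of one matrix of rank $\le1$, the position is simple, because $qp-N_1$ and $pq-N_2$ have rank $\le1$. So in a position that is not simple, $k'\ne k''$ and $N',N'',N_0$ are all nonzero.

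At most one position is simple. Indeed, if position 3 is simple then $u_2^p\ne0$ and $u_1^q\ne0$. If position 2 is simple then $u_2\parallel q$ or $u_1\parallel p$.

Suppose $S_++S_-=1$. Position 1 is simple, so positions 2 and 3 are not. Hence $v_0,w_0\ne0$, and both orbits of length $4$ contribute to positions 2 and 3. By Lemma 8 they contribute nothing to position 1. So $v_0w_0=0$, a contradiction.

Otherwise we may renumber so that $S_1=1$ and position 3 is not simple. In that position $N'+N''=-u_0v_0\ne0$. So $u_0\parallel u'\parallel u''$ or $v_0\parallel v'\parallel v''$.

Let $u_0\parallel u'\parallel u''$. Take $\phi\ne0$ in $E^*$ vanishing on $u'$. By $\tau$ we may assume $\phi(p)\ne0$. Applying $\phi$ to positions 3 and 2 gives $v_2\parallel q$ and $w_1\parallel q$. Applying it to $(+)$ gives
$$\phi(u_1)v_2w_0+\phi(u_2)v_0w_1=\phi(p)\,pp,$$
which is impossible.

So $u',u''$ are independent and $v_0\parallel v'\parallel v''$. Take $\psi$ vanishing on $v'$, with $\psi(p)\ne0$ as before. Position 3 gives $u_1\parallel q$. Then $(+)$ gives
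$$\psi(v_1)u_0w_2+\psi(v_2)u_1w_0=\psi(p)\,pp,$$
so $w_2\parallel p$. Since $u',u''$ are independent, the three matrices $N_a$ of position 2 have the same column space. But the column space of $qp-w_1u_1$ contains $q$, while that of $pq-w_2u_2$ lies in $\langle p\rangle$. \hfill$\square$
\smallskip

It remains to exclude case (c) with $e=0$. Here $(1)_1,(1)_2,(2)_0,(3)_0$ are clean. Rescale so that $Y_0=Z_0=1$, and let $h\in\mathbb C^3$ span the line orthogonal to $u^p,u^q$ for the standard dot product. By $(2)_0$ and $(3)_0$,
$$v_a=w_a+h_a\ell,\qquad u^p=\kappa\,v^p\times h,\qquad u^q=-\kappa\,v^q\times h$$
for some $\ell\in E$ and $\kappa\ne0$. We have $\ell\ne0$, since $J_1$ is not symmetric.

Fix $k\in\{1,2\}$, and put $\omega=\zeta^k$, $J=J_{-k}$ and $\Delta=\omega W_+-\omega^2W_-$. The corresponding combination of $(+)$ and $(-)$ eliminates the orbit of class $-k$. Hence
$$\Delta-\omega\,ppp+\omega^2qqq\quad\text{is decomposable or zero.}\eqno(8)$$
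The coefficient $\Delta^{\alpha\beta\gamma}$ is the determinant of the vectors $(u_a^\alpha)$, $(\omega^{-a}v_a^\beta)$, $(\omega^aw_a^\gamma)$. Put $m=X_kL_k(hv)$ and $m'=X_{-k}L_{-k}(hw)$. By $(1)_{\pm k}$,
$$X_kL_k(v^\alpha v^\beta)=J^{\alpha\beta}+\ell^\alpha m^\beta,\qquad X_{-k}L_{-k}(w^\alpha w^\beta)=J^{\alpha\beta}-\ell^\alpha m'^\beta.$$
Both matrices are symmetric. Their off-diagonal entries are
$$s=\omega^2+\ell^pm^q=\omega+\ell^qm^p,\qquad s'=\omega^2-\ell^pm'^q=\omega-\ell^qm'^p.$$
The identity $\det(a\times b,c,d)=(a\cdot c)(b\cdot d)-(a\cdot d)(b\cdot c)$ now gives
$$\Delta^{\alpha\beta\gamma}=\pm\kappa'\Phi^{\alpha\beta\gamma},\qquad \Phi^{\alpha\beta\gamma}=(J^{\alpha\beta}+\ell^\alpha m^\beta)m'^\gamma-J^{\alpha\gamma}m^\beta.$$
The sign is $+$ for $\alpha=p$ and $-$ for $\alpha=q$, and $\kappa'=\kappa/(X_1X_2)$ does not depend on $k$. By (8), the six mixed coefficients of $\Phi$ are those of a decomposable tensor. In particular,
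$$\Phi^{ppq}\Phi^{qqp}=\Phi^{pqp}\Phi^{qpq}=\Phi^{pqq}\Phi^{qpp}.\eqno(9)$$

Suppose $\ell^p\ell^q=0$. By $\tau$ and a rescaling of $h$ we may take $\ell=q$. With $d=\omega-\omega^2$ we have $m^p=-d$, $m'^p=d$, and
$$\begin{array}{lll}
\Phi^{ppq}=\omega^2d,&\Phi^{pqp}=\omega^2d,&\Phi^{qpp}=-d,\\
\Phi^{qqp}=-\omega^2m^q,&\Phi^{qpq}=\omega^2m'^q,&\Phi^{pqq}=\omega^2(m'^q-m^q).
\end{array}$$
Then (9) gives $m^q=-m'^q$ and $(1+2\omega)m'^q=0$. So $\Phi^{pqq}=0$ while $\Phi^{ppq}\Phi^{pqp}\ne0$. This is impossible for a decomposable tensor.

So $\ell^p\ell^q\ne0$. Expressing $m,m'$ through $s,s'$, we find
$$\begin{array}{ll}
-\ell^q\Phi^{ppq}=s'(s-\omega),&-\ell^p\Phi^{qqp}=s'(s-\omega^2),\\
-\ell^q\Phi^{pqp}=s(s'-\omega),&-\ell^p\Phi^{qpq}=s(s'-\omega^2),\\
-\ell^q\Phi^{qpp}=ss'-\omega^2,&-\ell^p\Phi^{pqq}=ss'-\omega,
\end{array}$$
and $\Phi^{ppp}=-\ell^p(s-\omega)(s'-\omega)/(\ell^q)^2$. Now (9) becomes
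$$(s-1)(ss'+s+1)=(s'-1)(ss'+s'+1)=0.$$
If $s,s'\ne1$, then $s=s'\in\{\omega,\omega^2\}$. For $s=\omega$ we get $\Phi^{ppq}=0\ne\Phi^{pqq}\Phi^{qpq}$. For $s=\omega^2$ we get $\Phi^{qpq}=0\ne\Phi^{ppq}\Phi^{qpp}$. Both are impossible for a decomposable tensor.

Hence one of $s,s'$ is $1$, the other is $1$ or $-1/2$, and $\Phi^{pqq}\ne0$. The coefficient of $ppp$ in (8) then gives
$$\omega=\kappa'\Bigl(\Phi^{ppp}-\frac{\Phi^{ppq}\Phi^{pqp}}{\Phi^{pqq}}\Bigr)=\frac{\kappa'\ell^p}{(\ell^q)^2}\cdot\frac{\omega(s-\omega)(s'-\omega)}{ss'-\omega}=\frac{\kappa'\ell^p}{(\ell^q)^2}\,\omega(1-\omega).$$
This cannot hold for both $\omega=\zeta$ and $\omega=\zeta^2$. Theorem 1 is proved.
\medskip

{\bf 5. The proof of Theorem 2.} The standard decomposition is $G$-invariant and has length $27$. Suppose that there is a $G$-invariant decomposition of length $\le26$, and split it into $A_0$-orbits. The commuting elements $\sigma,\tau\in G$ permute these orbits, so
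$$Q_1=Q_2=Q_3,\qquad S_1=S_2=S_3,\qquad S_+=S_-.$$

Call an orbit {\em skew} if its contribution to $(1)_1$ is not a symmetric matrix. As $J_1$ is not symmetric, a skew orbit exists. An orbit of cubes $x^{\otimes3}$ is not skew. We make three observations.

(i) On an orbit of length $4$ or $6$ that it preserves, $\sigma$ acts through $N_{A_0}(F)/F$, where $F$ is the stabilizer. This group has order $1$ or $2$, so the orbit consists of cubes. Hence a skew orbit of type $P$ forces $P\ge3$. A skew orbit of length $4$ has nonzero index, so it is preserved by neither $\sigma$ nor $\tau$. It therefore forces $n\ge6$.

(ii) If $\sigma$ preserves the long orbit of $t$, then $\sigma t=gt$ with $g\in A_0$ and $g^3=1$. The image of $g$ in $A_0/C$ depends only on the orbit, and both $\tau$ and $\rho$ invert it. If this image is trivial, the orbit consists of cubes.

(iii) If $\tau$ preserves an orbit of type $P$ or $S_i$ $(i=1,2,3)$, the factors of a representative in $(D+M_0)^{\otimes3}$ are eigenvectors of $c\tau$ for some $c\in C$. So their $M_0$-components are multiples of $p+q$ or $p-q$.
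\smallskip

{\em No long orbit.} By Proposition 7, $S_0=0$ and $n_1\le2$. Since $n+n_1\le8$, the nine equations (0) require $P\ge1$. In particular $n\le5$.

If $Q>0$, then $P=Q_1=1$, $n=0$ and there are no orbits of length $3$. By (i) and (iii), the orbit of type $P$ gives multiples of $u'u'$, with $u'=p\pm q$. By Lemma 6, $v_1w_1=c\,qp+d\,u'u'$ with $c\ne0$. This matrix has rank $1$, so $d=0$ and $v_1\parallel q$. By cyclic symmetry no orbit contributes to the coefficient of $ppp$ in $(+)$, a contradiction.

If $Q=0$, a skew orbit forces $S_1\ge1$ or three orbits of type $P$ permuted by $\sigma$. So $n\le2$, and $S_+=S_-\ge1$ by Lemma 5. Counting terms, we find that either $P=S_1=1$ and $n\le1$, or $P=3$ and $S_1=n=0$. In both cases $\tau$ preserves each orbit of type $P$ or $S_1$. By (iii), $pq$ lies in the span of at most three of the four matrices $(p\pm q)(p\pm q)$. This is false.

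{\em One long orbit.} By (ii) it consists of cubes. At most $14$ terms remain, so by (i) a skew orbit must have type $S_1$. Then $P=Q=S_\pm=0$ and $n\le1$. An orbit of length $4$, if present, is preserved by $\tau$ and has index $(0,0,0)$. By Lemma 9, $u^p,v^p,w^p$ are independent, which is impossible for a cube.

{\em Two long orbits.} All other orbits have length $1$, so a long orbit is skew. By (ii), both $\tau$ and $\rho$ interchange the two long orbits. One of them contains exactly three tensors $t$ with $\sigma t=\pi t$. The involution $\tau\rho$ permutes these three, and so fixes one of them.

For this $t$ we may take $v_a=u_{a+1}$ and $w_a=u_{a-1}$. Moreover $u_{-a}=\varepsilon u_a$ and $X_{-k}=\varepsilon X_k$, with $\varepsilon=\pm1$. Let a bar denote the interchange of $p$ and $q$, and put $B_k=L_k(vw)$. Position 1 reads
$$X_kB_k+X_{-k}\overline{B_{-k}}=J_k.$$
So $X_0\ne0$, $\varepsilon=1$, all $X_k\ne0$, and
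$$B_k=u_1u_1+\zeta^ku_0u_1+\zeta^{-k}u_1u_0.$$
The coefficient of $pp$ gives $u_1\cdot u_1+(\zeta^k+\zeta^{-k})\,u_0\cdot u_1=0$ for all $k$, with the standard dot product on $E$. Hence $u_1\cdot u_1=u_0\cdot u_1=0$, and $u_0,u_1$ are linearly dependent. Then every $B_k$ is symmetric, a contradiction. Theorem 2 is proved.
\medskip

{\bf 6. The proof of Theorem 3.} We identify $H$ with its projective image, and suppose that there is an $H$-invariant decomposition of length $\le23$. We use the classical classification [10], [11, \S4]: a finite irreducible subgroup of $PGL(3,\mathbb C)$ is conjugate to a monomial group or to a subgroup of the Hessian group, or is isomorphic to $A_5$, $A_6$ or $PSL(2,7)$.

The last three groups contain $A_4$. Every subgroup $A_4$ of $PGL(3,\mathbb C)$ is conjugate to $A_0$. Indeed, the commutator of lifts of two of its involutions is a scalar of order dividing both $2$ and $3$. So its four-group is diagonalizable, and its elements of order $3$ are then monomial. Thus Theorem 1 excludes these groups.

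Let $H$ be monomial. We may assume $\pi\in H$. The diagonal subgroup $K$ of $H$ is nontrivial, since $Z_3$ and $S_3$ have no irreducible projective representation of degree $3$. If $|K|$ is even, then $C\le K$ and Theorem 1 applies.

{\em Let a prime $\ell\ge5$ divide $|K|$.} Take a minimal nontrivial $\pi$-invariant $\ell$-subgroup $K_0\le K$, and consider the orbits of $K_0\langle\pi\rangle$. The following equations of Lemma 4 come from functions invariant under all diagonal matrices, and so remain valid: the equations (0); the six families of coefficients of $pq$ and $qp$ in the three positions; the coefficient of $ppp$ in $(+)$; and that of $qqq$ in $(-)$. We call the last eight items {\em blocks}.

The six off-diagonal matrix units afford distinct nontrivial characters of $K_0$. So each factor of a $K_0$-fixed term is diagonal or is a multiple of a matrix unit. An orbit of such terms contributes to at most one block, and has length $3$ if it does. Hence not all terms are $K_0$-fixed.

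Suppose $|K_0|=\ell^2$. The terms not fixed by $K_0$ lie in orbits of length $3\ell$ or at least $\ell^2$. So $\ell=5$, there is one orbit of length $15$, and there are at most two of length $3$. The orbit of length $15$ contributes to at least six blocks, so at least two of its factors have nonzero diagonal. Therefore all three factors commute with the stabilizer, and lie in one space $D+M_a$. The orbits of length $3$ are then both needed for $(+)$ and $(-)$. In position 1 the ratio of the coefficients of $pq$ and $qp$ is now independent of $k$, a contradiction.

Suppose $|K_0|=\ell$, so that $\ell\equiv1\pmod3$. The terms not fixed by $K_0$ lie in orbits of length $\ell$ or $3\ell$. An orbit of length $\ell$ contributes to only one value of $k$ in each position, and to only one equation of (0). If there were at most two of these and none of length $3\ell$, six orbits of length $3$ would be needed, giving at least $25$ terms. So $\ell=7$, these orbits contain $21$ terms, and at most two orbits of length $1$ remain. The nine equations (0) exclude three orbits of length $7$. So there is one orbit of length $21$.

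As in Lemma 8, a twist and a rescaling give $X=Y=Z$ and $X_0^3=X_0X_1X_2=1$. With $L_k(f)=\zeta^k/X_k$ we get
$$v^pw^q=w^pu^q=u^pv^q=f,\qquad v^qw^p=w^qu^p=u^qv^p=f^+.$$
So $f^3=(f^+)^3$. Also $3(f_0f_1+f_1f_2+f_2f_0)=L_0(f)^2-L_1(f)L_2(f)=0$. Together these make $f$ a multiple of a character, contrary to $L_k(f)\ne0$ for all $k$.

{\em Let $K$ be a $3$-group.} As a module for $\pi$, the $3$-primary torsion of the diagonal torus is $\mathbb Q_3(\zeta)/\mathbb Z_3[\zeta]$. So its finite nontrivial invariant subgroups form a chain $\langle\eta\rangle<K_9<K_{27}<\cdots$, indexed by their orders.

Suppose $K\ge K_{27}$. The stabilizer of any term in $K_{27}\langle\pi\rangle$ has order at least $9$. Either it lies in $K_{27}\cong Z_9\times Z_3$ and contains the group of cubes $\langle\eta\rangle$, or it meets $K_{27}$ in a nontrivial $\pi$-invariant subgroup. So $\eta$ fixes every term. The decomposition then splits into decompositions of the nine tensors $\sum_ie_{i,i+a}\otimes e_{i+a,i+b}\otimes e_{i+b,i}$. Each has rank $3$, so the length is at least $27$.

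Finally, let $|K|\le9$. The subgroups $\langle\eta,d\pi\rangle$ with $d\in K$ are normal in $K\langle\pi\rangle$ and conjugate to $\langle\eta,\pi\rangle$ in $PGL(3,\mathbb C)$. There are one or three of them, and $H$ permutes them through a group of order at most $2$. So one of them is normal in $H$, and $H$ lies in a conjugate of the Hessian group. This contradicts the hypothesis, and Theorem 3 is proved.

\begin{center}\textbf{References}\end{center}

1. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices with group $S_4\times S_3$ // Trudy Inst. Mat., 30:1--2 (2022), 99--116. See also arXiv:2211.03404.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices whose group is $S_4\times S_3$, II // Trudy Inst. Mat., 31:1 (2023), 101--111. See also arXiv:2211.04032.

3. Grochow J.A., Moore C., Matrix multiplication algorithms from group orbits // arXiv:1612.01527, 2016.

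4. Grochow J.A., Moore C., Designing Strassen's algorithm // arXiv:1708.09398, 2017.

5. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank decompositions of matrix multiplication II: $3\times3$ matrices // arXiv:1801.00843, 2018.

6. Laderman J.D., A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications // Bull. Amer. Math. Soc., 82 (1976), 126--128.

7. Bl\"aser M., On the complexity of the multiplication of matrices of small formats // J. Complexity, 19 (2003), 43--60.

8. Yang J., Ruling out low-rank matrix multiplication tensor decompositions with symmetries via SAT // arXiv:2402.01011, 2024.

9. Tomar T.S., The rank of $3\times3$ matrix multiplication over $\mathbb F_2$ is 23 // arXiv:2610.11823, 2026.

10. Blichfeldt H.F., Finite collineation groups. University of Chicago Press, 1917.

11. Dolgachev I.V., Iskovskikh V.A., Finite subgroups of the plane Cremona group // Algebra, Arithmetic, and Geometry, Vol.~I, Progr. Math. 269, Birkh\"auser, 2009, 443--548.

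\end{document}
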